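# A Barron Theorem and an Inverse Theorem for Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Softmax-gated mixtures of linear experts are universal approximators, but their classical rates deteriorate with the dimension. We determine what $g$ experts can achieve in high dimensions, for Gaussian covariates and the gate-weighted error of the experts. On the Barron class of order $s$, the worst-case error has exact order $(\log g)^{-\min\{1/2+s/4,\,1\}}$. We then show that the logarithm is not only a worst-case phenomenon: every Sobolev target that $g$ experts approximate to a fixed accuracy is close to a sum of polylogarithmically many ridge functions. Both results have counterparts for conditional densities, and the lower bounds extend to hierarchical and top-$K$ gating.

## 1 Introduction

The mixture of experts (MoE) model of [15, 17] describes a regression through a collection of simple experts and a gate that chooses among them. With $g$ linear experts and softmax gating, the conditional density of $Y\in\mathbb R$ given $x\in\mathbb R^p$ is

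$$f_g(y|x)=\sum_{i=1}^g\pi_i(x)\,h_i(y;\gamma_i+x^T\delta_i),\qquad \pi_i(x)=\frac{\exp(\alpha_i+x^T\beta_i)}{\sum_{j}\exp(\alpha_j+x^T\beta_j)},\tag{1}$$

where $h_i(\cdot\,;\mu)$ is a density with mean $\mu$. Let $X$ have law $\Pi$, and let $\|\cdot\|$ be the norm of $L^2(\Pi)$. For a target function $m$, put

$$\mathcal E_g(m)=\mathcal E_g(m;\Pi)=\inf\Big(E\sum_{i=1}^g\pi_i(X)\big[\gamma_i+X^T\delta_i-m(X)\big]^2\Big)^{1/2},\tag{2}$$

where the infimum is over all parameter values. This is the error criterion proposed in [15]. The expectation equals the squared error of the MoE mean function plus the variance between the experts.

In [21], Nguyen, Lloyd-Jones and McLachlan proved that MoE mean functions are dense in the continuous functions on any compact set, in analogy with Cybenko's theorem [10]. Denseness results for conditional densities appear in [22, 23]. Rates of the form $g^{-r/p}$ over smoothness classes were obtained in [16, 18, 27], and targets on low-dimensional manifolds were treated in [26]. Lower bounds are known for particular vector-valued targets [5, 6], and for mixtures of discrete product distributions [19].

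For neural networks, Cybenko's theorem was followed by that of Barron [2], which gives error of order $n^{-1/2}$ with $n$ hidden units in every dimension. The argument of [21] suggests that MoE models may differ. There, the sum of a $g$-component and a $g'$-component model has $gg'$ components, so $n$ sigmoidal units cost $2^n$ experts. We determine how much of this cost is necessary.

For $s>0$, let the Barron class $\mathbb B_s$ consist of the functions

$$m(x)=\int\cos(x^T\omega+b)\,\nu(d\omega,db),\qquad\int(1+|\omega|)^s\,d|\nu|\le1,$$

where $\nu$ is a signed measure. For standard normal $X$ and large $p$, our first result (Theorem 10) is

$$\sup_{m\in\mathbb B_s}\mathcal E_g(m)\asymp\Delta_s(g):=(\log g)^{-\min\{1/2+s/4,\,1\}},$$

with constants that do not depend on $p$. In Barron's case $s=1$, the rate is $(\log g)^{-3/4}$.

Our second result (Theorem 15 and Corollary 16) concerns individual targets. If $E|\nabla m(X)|^2\le1$ and $\mathcal E_g(m)<\epsilon$, then $m$ is within $3\epsilon$ of a sum of $C_\epsilon(\log g)^{4/\epsilon^2}$ ridge functions. The order of this exponent is optimal. Consequently, quasi-polynomially many experts in $p$ suffice at every fixed accuracy if and only if polylogarithmically many linear combinations of the covariates do.

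The closest mathematical precedents concern single convex sets. In [12], it was shown that Gaussian approximation of a ball takes $\exp(\Theta(\sqrt p))$ halfspaces, which is the square root seen in our rate for $s\ge2$. Our second result resembles the junta theorems of [14] for Boolean functions and of [11] for polytopes of bounded width.

Section 2 states the known results that we use. Section 3 contains the theorems and their proofs. Section 4 discusses their scope.

## 2 Gaussian and Log-Concave Measures

We write $\Gamma$ for the standard normal law, and $G,Z$ for standard normal variables or vectors. The letters $c,C$ denote positive constants that depend only on their subscripts, if any. A *ridge function* is a measurable function of a single linear form $x^T\delta$. A random vector is *strongly log-concave* if, on some affine subspace, it has density $\exp(-|x|^2/2-\varphi(x))$ with $\varphi$ convex and possibly infinite.

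**Theorem 1.**

**(i)** [25] *Marginals of log-concave functions are log-concave.*

**(ii)** (Cramér–Rao; Brascamp–Lieb [7]) *If $U$ has a smooth density $e^{-\varphi}$ with $aI\preceq\nabla^2\varphi\preceq bI$ and $a>0$, then*
$$[E\nabla^2\varphi(U)]^{-1}\preceq\operatorname{Cov}U\preceq E\big[(\nabla^2\varphi(U))^{-1}\big].$$
*Every strongly log-concave vector has covariance at most $I$.*

**(iii)** [8] *A strongly log-concave vector with a density on $\mathbb R^d$ has the law of $G-\nabla\psi(G)$, for some convex $\psi$ with 1-Lipschitz gradient.*

**(iv)** [1, 3] *A nonnegative log-concave variable has variance at most its squared mean. A log-concave law on the line with variance $v$ satisfies the Poincaré inequality with constant $12v$.*

Let $u_{\le k}$ be the projection of $u\in L^2(\Gamma)$ onto the polynomials of degree at most $k$. The next facts are standard; see [4].

**Theorem 2.**

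**(i)** *For $k\ge0$, $\|u-u_{\le k}\|^2\le E|\nabla u(G)|^2/(k+1)$ and $\|u_{\le k}\|\le3^{k/2}\|u\|_{L^{4/3}(\Gamma)}$.*

**(ii)** *If $u$ is 1-Lipschitz, then $\|u-Eu\|_{L^q(\Gamma)}\le C\sqrt q$ for $q\geq 1$.*

**(iii)** *For Lipschitz $u,v$, $\operatorname{Cov}(u(G),v(G))=\int_0^1E\,\nabla u(tG+\sqrt{1-t^2}Z)^T\nabla v(G)\,dt$, with $Z$ independent of $G$.*

We need two further observations. Suppose that $\Gamma(\cdot|A)$ has mean $\mu$ and covariance eigenvalues $v_l$. Its Kullback–Leibler divergence from $\Gamma$ is $-\log\Gamma(A)$. Since normal laws maximize entropy at a given covariance,

$$|\mu|^2+\sum_l(v_l-1-\log v_l)\le-2\log\Gamma(A).\tag{3}$$

Also, a mixture of functions of norm at most one is within $n^{-1/2}$ of an average of $n$ of them. This is *Maurey's lemma*; see [2].

## 3 Main Results

### 3.1 Construction of approximations

In this subsection, $\Pi$ has a density and finite second moments.

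**Lemma 3.** **(i)** *We have $\mathcal E_{gg'}(m+m')\le\mathcal E_g(m)+\mathcal E_{g'}(m')$, $\mathcal E_g(am)=|a|\mathcal E_g(m)$ and $\mathcal E_1(m)\le\|m\|$. Also, $\mathcal E_g$ is nonincreasing in $g$.*

**(ii)** *Let $\ell_1,\dots,\ell_g$ be distinct affine functions, and let $A_i$ be the set on which $\ell_i$ is strictly the largest. Then*
$$\mathcal E_{gg'}(m;\Pi)^2\le\sum_i\Pi(A_i)\,\mathcal E_{g'}\big(m;\Pi(\cdot|A_i)\big)^2.$$
*In particular, $\mathcal E_g(\max_i\ell_i)=0$.*

*Proof.* As observed in [21], the products $\pi_i\pi'_j$ of two families of softmax gates are softmax gates. Give the pair $(i,j)$ the sum of the two experts and apply Minkowski's inequality. This proves the first claim of (i), and the others are immediate.

For (ii), take a $g'$-component model for each $A_i$, add $K\ell_i$ to all of its gate scores, and pool the components. As $K\to\infty$, the pooled gates converge on $A_i$ to those of the $i$th model. Dominated convergence gives the result. □

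The next lemma replaces a sum of many units by a maximum over small random subsums. It is in the spirit of the random constructions in [12, 20, 24].

**Lemma 4.** *Let $m(x)=\int\phi_\vartheta(u_\vartheta(x))\,P(d\vartheta)$, where $P$ is a probability measure. Suppose that each $u_\vartheta$ is affine with $\int e^{12|u_\vartheta|}d\Pi\le K$, and that $\phi_\vartheta\in C^2$ satisfies $\phi_\vartheta(0)=\phi_\vartheta'(0)=0$ and $|\phi_\vartheta''|\le1$. For every $L\ge1$, there is a $g\le e^{CL}$ with $\mathcal E_g(m)\le C\sqrt K/L$.*

*Proof.* For any such $\phi$,
$$\phi(u_+)=\int_0^\infty(\phi''-\phi')(b)\,\big(e^{(u-b)_+}-1\big)\,db.$$
Indeed, for $u\geq0$ both sides solve $y''-y'=\phi''-\phi'$ with zero initial data. The same identity applies to $\phi(-\,\cdot)$, and $|\phi''-\phi'|(b)\le1+b$. Thus $m/4$ is a difference of two functions of the form

$$\int\big(e^{(u(x)-b)_+}-1\big)\,\lambda(du,db),\qquad\int e^{-b}\,d\lambda\le1,\tag{4}$$

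where $\lambda$ is a positive measure on pairs with $u=\pm u_\vartheta$ and $b\ge0$. By Lemma 3(i), we may assume that $m$ itself has form (4). Put
$$\Lambda(x)=1+\int 1\{u(x)>b\}\,e^{2u(x)}\,d\lambda\le1+\int e^{3|u(x)|}e^{-b}\,d\lambda.$$
Then $0\le m\le\Lambda$ and $E\Lambda(X)^4\le16K$. By truncating $b$ and using dominated convergence, we may assume that $\lambda$ is finite.

Fix $0<\kappa\le L$, and let $\mathcal P$ be a Poisson process with intensity $\kappa\lambda$. Define
$$S(x)=\sum_{\mathcal P}(u(x)-b)_+,\qquad B(x)=\sum_{\mathcal P}b\,1\{u(x)>b\},\qquad\tilde S(x)=\max_J\sum_J(u(x)-b).$$
The maximum is over subsets $J\subset\mathcal P$ with $\sum_Jb\le2L$, including the empty set. The expected number of such subsets is at most $e^{2L}E\prod_{\mathcal P}(1+e^{-b})\le e^{3L}$. We have $0\le\tilde S\le S$, and $\tilde S(x)=S(x)$ when $B(x)\le2L$. At each $x$, the exponential formula for Poisson processes gives
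$$Ee^S=e^{\kappa m},\qquad Ee^{2S}\le e^{\kappa\Lambda},\qquad Ee^{S+B}\le e^{\kappa\Lambda}.$$

Take $N=\lceil e^{2L}\rceil$ independent copies $\tilde S_r$ and independent standard Gumbel variables $\xi_r$. Set
$$\hat m_\kappa=\kappa^{-1}\big[\max_r(\tilde S_r+\xi_r)-\log N\big].$$
At a fixed $x$, $\kappa(\hat m_\kappa-m)$ has the law of $\log R+\xi$, where $R=N^{-1}\sum_re^{\tilde S_r-\kappa m}$ and $\xi$ is an independent Gumbel variable. Since $ER\le1$,

$$\Pr\{\kappa(\hat m_\kappa-m)>t\}\le e^{-t}.\tag{5}$$

If $\kappa\Lambda(x)\le L$, then
$$1-ER\le e^{-2L}Ee^{S+B}\le e^{-L},\qquad\operatorname{Var}R\le e^{-L},\qquad R\ge e^{-L}.$$
Chebyshev's inequality gives $\Pr(R<1/4)\le7e^{-L}$. Hence $E(\log R)_-^2\le(\log4)^2+7L^2e^{-L}\le C$, and so

$$E(m-\hat m_\kappa)_+^2\le C\kappa^{-2}\qquad\text{when }\kappa\Lambda(x)\le L.\tag{6}$$

Now let $\kappa_j=2^{-j}L$ for $0\le j\le\log_2L$, and put
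$$\hat m=\max\{0,\ \max_j(\hat m_{\kappa_j}-2j/\kappa_j)\}.$$
By (5), $E(\hat m-m)_+^2\le\sum_j2e^{-2j}\kappa_j^{-2}\le C/L^2$ at every $x$. If $\Lambda(x)\le L/2$, then (6) with $j=\lceil\log_2\Lambda(x)\rceil$ gives
$$E(m-\hat m)_+^2\le C(1+j)^24^j/L^2\le C\Lambda(x)^4/L^2.$$
If $\Lambda(x)>L/2$, then $(m-\hat m)_+\le\Lambda\le2\Lambda^2/L$.

It follows that $E\|\hat m-m\|^2\le CK/L^2$. Moreover, $\hat m$ is a maximum of affine functions whose expected number is at most $e^{5L}$. By Markov's inequality, some realization meets both bounds up to a factor of three. Lemma 3 completes the proof. □

Higher frequencies are handled by applying Lemma 4 on the cells of a coarse grid.

**Lemma 5.** *Let $\Pi$ be $\Gamma$ or the uniform law on $[-1,1]^p$. Let $m(x)=n^{-1}\sum_{l\le n}\cos(x^T\omega_l+b_l)$, where $0<|\omega_l|\le t\Omega$ and $t\ge1$. Then $\mathcal E_g(m)\le C(\Omega^2/n+n^{-1/2})$ for some $g\le(Ct)^n$.*

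*Proof.* Let $W$ have rows $\omega_l^T/|\omega_l|$, and put $|y|_*^2=y^T(I+WW^T)^{-1}y$. Then $|WX|_*^2=X^TBX$, where $0\preceq B\preceq I$ and $\operatorname{tr}B\le n$. This variable has mean at most $n$ and variance at most $2n$, so $\Pr(|WX|_*>3\sqrt n)\le1/n$.

Tile $\mathbb R^n$ by a grid of cubes of side $1/t$, and retain those meeting $\{|y|_*\le3\sqrt n\}$. They lie in $\{|y|_*\le4\sqrt n\}$. This set has volume at most $C^n$, because $\det(I+WW^T)\le2^n$ by the arithmetic–geometric mean inequality. Hence at most $(Ct)^n$ cubes are retained.

Form the Voronoi partition generated by the centers of the retained cubes and of their $2n$ neighbors. Each retained cube is one of its cells. The inverse image of this partition under $W$ has the form in Lemma 3(ii), after repeated affine functions are deleted.

On the cell of a retained cube with center $z$, the affine functions $u_l=t(Wx-z)_l$ satisfy $|u_l|\le1/2$. We can write $m$ as an affine function plus $\Omega^2n^{-1}\sum_l\phi_l(u_l)$, with $\phi_l$ as in Lemma 4. That lemma, applied to the conditional law with $L=n$, gives error $C\Omega^2/n$ with $e^{Cn}$ components.

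The other cells have total probability at most $1/n$, and on them the zero expert has error at most one. The result follows from Lemma 3(ii). □

### 3.2 The rate on Barron classes

Our lower bounds apply to a wider class of gates. Call $\pi_1,\dots,\pi_g$ *partition gates* if $\pi_i(x)=\Pr(x\in A_i)$ almost everywhere, for a random partition of $\mathbb R^p$ into convex sets $A_1,\dots,A_g$, up to null sets. By separating each pair of cells with a hyperplane, we may take every cell to be a polyhedron with at most $g$ facets. We assume that $g\ge3$ from now on.

Softmax gates are partition gates: let $A_i$ be the set where $\alpha_i+x^T\beta_i+\xi_i$ is largest, for independent Gumbel variables $\xi_i$. The same device covers hierarchical gates [17] with $g$ leaves. It also covers linear top-$K$ softmax routing among $N$ experts, with $g=K\binom NK$.

Put
$$\Phi(x)=n^{-1/2}\sum_{j=1}^n\cos x_j,\qquad\varrho(t)=\min\{|t|,1\}.$$
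We show that $\Phi(\omega X)$ cannot be nearly constant on a convex cell unless conditioning on that cell removes much of the variance of $X$.

**Lemma 6.** *Let $V$ be centered and strongly log-concave, with a density on $\mathbb R^d$, and put $D=d-E|V|^2$. Let $F$ have a $\lambda$-Lipschitz gradient, where $\lambda\le1$. Then $V$ and $G$ can be coupled so that*
$$E|F(V)-F(G)|\le|E\nabla F(G)|+9\big(\lambda D+\sqrt{\lambda D}\big).$$

*Proof.* By Theorem 1(iii), write $V=G-R$ with $R=\nabla\psi(G)$, so that $ER=0$. Let $D_0=EG^TR=E\operatorname{tr}\nabla^2\psi(G)$. Since $0\preceq\nabla^2\psi\preceq I$, the Gaussian Poincaré inequality gives $E|R|^2\le D_0$. Hence $D=2D_0-E|R|^2\ge D_0$.

Write $\nabla F=b+\xi$, where $b=E\nabla F(G)$. The Poincaré inequality gives $E|b^TR|\le|b|$, so Taylor's formula yields
$$E|F(V)-F(G)|\le|b|+E|\xi(G)^TR|+\lambda D/2.$$
The field $\xi$ is the difference of the fields $\xi(x)-\lambda x$ and $-\lambda x$. Let $\zeta$ be either of them. It suffices to prove

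$$E|\zeta(G)^TR|\le4\lambda D+4\sqrt{\lambda D}.\tag{7}$$

The field $\zeta$ is centered and $2\lambda$-Lipschitz. Theorem 2(iii), together with $\nabla^2\psi\succeq0$, gives $|E\zeta(G)^TR|\le2\lambda D_0\le2\lambda D$.

The map $S(x)=x+\zeta(x)$ is centered and 1-Lipschitz. This implies $E\psi(S(G))\le E\psi(G)$, by the following standard argument. For a Brownian motion $W$, the Clark–Ocone formula gives $S(W_1)=\int_0^1K_t\,dW_t$, where each $K_t$ is a contraction. Adding $\int_0^1(I-K_tK_t^T)^{1/2}dW'_t$, with $W'$ independent, produces a standard normal vector. The added term has mean zero given $W$, so Jensen's inequality applies.

Let $u=\psi\circ S-\psi$ and $B=u-\zeta^T\nabla\psi$. Because $\psi$ is convex with 1-Lipschitz gradient,
$$B\ge\tfrac12|\nabla\psi\circ S-\nabla\psi|^2.$$
The preceding two paragraphs now give $EB\le2\lambda D$ and $|Eu|\le2\lambda D$. Furthermore,
$$\nabla u=(\nabla S)^T(\nabla\psi\circ S-\nabla\psi)+(\nabla\zeta)^T\nabla\psi.$$
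Therefore $(E|\nabla u|^2)^{1/2}\le2\sqrt{\lambda D}+2\lambda\sqrt D\le4\sqrt{\lambda D}$. The Poincaré inequality gives $E|u|\le2\lambda D+4\sqrt{\lambda D}$. Since $\zeta^T\nabla\psi=u-B$, we obtain (7). □

**Lemma 7.** *There are absolute constants $\kappa\ge2$ and $\theta,c_1>0$ with the following property. Let $n\ge\kappa^4$, and let $\mathbb V\subset\mathbb R^n$ be a subspace of codimension at most $\theta n$. Let $V$ be centered and strongly log-concave, with a density on $\mathbb V$, and suppose that $\dim\mathbb V-E|V|^2\le\theta\sqrt n$. Then $E\varrho(\Phi(z+\kappa V)-y)\ge c_1$ for all $z\in\mathbb R^n$ and $y\in\mathbb R$.*

*Proof.* Assume that $\kappa\ge2$ and $\kappa\sqrt\theta\le1/10$. Let $P$ be the projection onto $\mathbb V$, let $G=PZ$, and put $F(v)=\Phi(z+\kappa v)$ on $\mathbb V$. Then $\nabla F(v)=-\kappa n^{-1/2}P\sin(z+\kappa v)$, with the sine taken coordinatewise.

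The coordinates of $\sin(z+\kappa Z)$ are independent. Their variances are at least $0.48$, and their means have modulus at most $e^{-\kappa^2/2}$. Replacing $Z$ by $G$ changes this vector by at most $\kappa\sqrt{\theta n}$ in $L^2$. Hence
$$E|\nabla F(G)|^2\ge\kappa^2/4,\qquad|E\nabla F(G)|\le\kappa e^{-\kappa^2/2}+\kappa^2\sqrt\theta.$$

Let $a_k$ be the squared norm of the degree-$k$ Hermite component of $F$. Then $\sum ka_k=E|\nabla F|^2$, and
$$\sum k^2a_k=E|\nabla F|^2+E\operatorname{tr}[(\nabla^2F)^2]\le2\kappa^4.$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}F(G)\ge1/32$.

Let $G'$ be an independent copy of $G$. Since $F$ is $\kappa$-Lipschitz, $E(F(G)-F(G'))^4\le C\kappa^4$. By the Paley–Zygmund inequality,
$$E\varrho(F(G)-y)\ge\tfrac12E\varrho(F(G)-F(G'))\ge c\kappa^{-4}.$$
Lemma 6, with $\lambda=\kappa^2/\sqrt n$, now yields
$$E\varrho(F(V)-y)\ge c\kappa^{-4}-\kappa e^{-\kappa^2/2}-\kappa^2\sqrt\theta-9(\kappa^2\theta+\kappa\sqrt\theta).$$
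Choose $\kappa$ large and then $\theta$ small. □

The next lemma is the source of the exponent $s/4$. Its proof conditions on a noisy observation, as in stochastic localization [13], and then on the few directions in which the resulting law is strongly curved.

**Lemma 8.** *There are absolute constants $c_2>0$ and $C_2\geq 1$ with the following property. Let $n,\omega\ge C_2$, and let $U\in\mathbb R^n$ be strongly log-concave with*
$$D:=n-\operatorname{tr}\operatorname{Cov}U\le c_2\min\{n,\ \omega^2\sqrt n\}.$$
*Then $E\varrho(\Phi(\omega U)-y)\ge c_2$ for all $y$.*

*Proof.* Take $\kappa,\theta,c_1$ from Lemma 7, put $\tau=c_1/4$, and assume that $\omega\ge2\kappa$ and $n\ge\kappa^4$. Define
$$a_1=(\omega^2+\tau^2)^{-1},\qquad\sigma^{-2}=\kappa^{-2}-a_1,\qquad a_2=(\omega^2+\tau^2+\sigma^2)^{-1}.$$
Note that $\sigma^2\le4\kappa^2/3$. Let $U_1=\omega U+\tau Z_1$ and $U_2=U_1+\sigma Z_2$, with independent noises. Write $e^{-\varphi_j}$ for the density of $U_j$, and put $Q_j=\nabla^2\varphi_j(U_j)-a_jI$.

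Differentiation gives $\nabla^2\varphi_1(U_1)=\tau^{-2}I-\tau^{-4}\operatorname{Cov}(\omega U|U_1)$. By Theorem 1(ii), this covariance is at most $(\omega^{-2}+\tau^{-2})^{-1}I$. Thus $0\preceq Q_1\preceq\tau^{-2}I$. The same differentiation for $U_2$ gives
$$Q_2=\sigma^{-4}\big[\kappa^2I-\operatorname{Cov}(U_1|U_2)\big].$$
Given $U_2$, the negative log-density of $U_1$ has Hessian $\kappa^{-2}I+Q_1$. For $0\le q\le\tau^{-2}$, we have $\kappa^2-(\kappa^{-2}+q)^{-1}\ge\kappa^2q/(1+\tau^{-2})$. The Brascamp–Lieb inequality therefore shows that

$$0\preceq E[Q_1|U_2]\preceq CQ_2.\tag{8}$$

Apply the Brascamp–Lieb inequality also to $U_2$, whose covariance has trace $n/a_2-\omega^2D$. We obtain
$$E\operatorname{tr}\big[Q_2(a_2I+Q_2)^{-1}\big]\le a_2\omega^2D\le D.$$
Let $\mathbb V$ be the span of the eigenvectors of $Q_2$ with eigenvalues at most $a_2$, and let $P$ project onto $\mathbb V$. Both are functions of $U_2$. The last display gives $E\operatorname{codim}\mathbb V\le2D$ and $E\operatorname{tr}(PQ_2)\le2a_2D$. By (8), $E\operatorname{tr}(PQ_1)\le CD/\omega^2$.

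Condition on the $\sigma$-field $\mathcal F$ generated by $U_2$ and $(I-P)U_1$. Write $U_1=z+\kappa V$, where $z=E[U_1|\mathcal F]$. Conditionally, $V$ is centered on $\mathbb V$, and its negative log-density has Hessian $I+\kappa^2PQ_1P$. By the Cramér–Rao inequality,
$$\dim\mathbb V-E[|V|^2\mid\mathcal F]\le\kappa^2E[\operatorname{tr}(PQ_1)\mid\mathcal F].$$
If $c_2$ is small enough, Markov's inequality shows that the hypotheses of Lemma 7 hold with probability at least $1/2$. Hence $E\varrho(\Phi(U_1)-y')\ge c_1/2$ for every $y'$.

Finally, given $U$, the variable $\Phi(U_1)$ has mean $e^{-\tau^2/2}\Phi(\omega U)$ and variance at most $\tau^2$. Taking $y'=e^{-\tau^2/2}y$ gives $E\varrho(\Phi(\omega U)-y)\ge c_1/2-\tau=c_1/4$. □

**Lemma 9.** *Let $n,\omega\ge C_2$ and $c_2\min\{n,\omega^2\sqrt n\}\ge16\log g$. For $X\sim\Gamma$ on $\mathbb R^n$, any partition gates, any ridge functions $e_i$ and any $z\in\mathbb R^n$,*
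$$E\sum_{i=1}^g\pi_i(X)\,\varrho\big(\Phi(z+\omega X)-e_i(X)\big)\ge c_2/2.$$

*Proof.* We may fix the partition. Let $e_i$ depend on $x^T\delta_i$, where $|\delta_i|=1$. Let $J$ be the index of the cell containing $X$, and put $T=X^T\delta_J$.

Given $(J,T)$, the value $e_J(X)$ is fixed. Also, $X$ is a normal vector on a hyperplane, conditioned on a convex section of Gaussian measure $a_J(T)$, and is therefore strongly log-concave. Put $D=n-\operatorname{tr}\operatorname{Cov}(X|J,T)\ge0$. The law of total variance and (3) give
$$ED=E\big|E[X|J,T]\big|^2\le ET^2+2E\log(1/a_J(T)).$$
We have $E[1/a_J(T)]\le g$ and $Ee^{T^2/4}\le\sqrt2\,g$. By Jensen's inequality, $ED\le8\log g$. Thus Lemma 8 applies to the conditional law of $X+z/\omega$ with probability at least $1/2$. □

**Theorem 10.** *Let $s>0$ and $\Pi=\Gamma$. For all $g\ge3$,*
$$c_s\,\Delta_s(g)\le\sup_{m\in\mathbb B_s}\mathcal E_g(m)\le C_s\,\Delta_s(g).$$
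*The upper bound holds for every $p$. The lower bound holds for $p\ge C\log g$ if $s\le2$, and for $p\ge C(\log g)^2$ if $s>2$. For the uniform law on $[-1,1]^p$, the same statements hold with the lower bound multiplied by $(\log\log3g)^{-s/2}$.*

*Proof.* *Upper bound.* Fix $L\ge1$. Under either law, $Ee^{12|X^Tw|}\le C$ for unit vectors $w$. Subtracting its first-order Taylor polynomial from each cosine and applying Lemma 4 gives

$$\mathcal E_g(m)\le\frac CL\int|\omega|^2\,d|\nu|\qquad\text{for some }g\le e^{CL}.\tag{9}$$

This settles the case $s\ge2$.

For $s<2$, put $\Omega=L^{1/4}$ and write $m=\sum_{j\ge0}m_j$. Here $m_0$ carries the frequencies $|\omega|\le\Omega$, and $m_j$ carries those with $2^{j-1}\Omega<|\omega|\le2^j\Omega$. By (9), $m_0$ is approximated with error $C\Omega^{2-s}/L=CL^{-1/2-s/4}$.

For $j\ge1$, the measure defining $m_j$ has total variation $v_j\le(2^{j-1}\Omega)^{-s}$. Put $n_j=\lfloor L/j^3\rfloor$. If $n_j\ge1$, Maurey's lemma and Lemma 5 with $t=2^j$ approximate $m_j$ using $(C2^j)^{n_j}$ components, with error
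$$Cv_j\big(\sqrt L/n_j+n_j^{-1/2}\big)\le Cv_j\,j^3/\sqrt L.$$
If $n_j=0$, the zero function meets the last bound.

By Lemma 3(i), the total error is at most $C_sL^{-1/2-s/4}$. The logarithm of the number of components is at most $CL+C\sum_jjn_j\le CL$. Take $L$ proportional to $\log g$. Bounded values of $g$ are covered by $\mathcal E_g(m)\le1$.

*Lower bound.* For $s\le2$, take $n=\lceil C\log g\rceil$ and $\omega=C_2n^{1/4}$. For $s>2$, take $n=\lceil C(\log g)^2\rceil$ and $\omega=C_2$. Set
$$m(x)=\epsilon\,\Phi(\omega x_1,\dots,\omega x_n),\qquad\epsilon=(1+\omega)^{-s}n^{-1/2}\ge c_s\Delta_s(g).$$
Then $m\in\mathbb B_s$. Conditioning on the other coordinates and applying Lemma 9 gives

$$E\sum_i\pi_i(X)\,\varrho\big((m(X)-e_i(X))/\epsilon\big)\ge c_2/2\tag{10}$$

for all partition gates and ridge functions. In particular, $\mathcal E_g(m)\ge c_2\epsilon/2$.

For the cube, let $\tau=(16\log n)^{-1/2}$, and let $Q$ be the law of $z+\tau Z$ with $z$ uniform on $[-1/2,1/2]$. Its density is at most one, and its mass outside $[-1,1]$ is at most $2n^{-2}$. The uniform law on $[-1,1]$ is therefore within $n^{-2}$, in total variation, of $(Q+Q')/2$ for some law $Q'$ with a density.

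Draw the first $4n$ coordinates from this mixture, at a cost of $4/n$ in total variation. With probability at least $1/2$, at least $n$ of them come from $Q$. Condition on everything except the normal variables $Z$ of the first $n$ such coordinates. Lemma 9 then applies to
$$m(x)=(1+\omega/\tau)^{-s}(4n)^{-1}\sum_{j\le4n}\cos(\omega x_j/\tau).$$
It gives (10) with $\epsilon=(1+\omega/\tau)^{-s}/(4\sqrt n)$ and right side $c_2/4-4/n$. This is at least $c_2/8$ when the constant defining $n$ is large. □

The same rate is the critical noise level for model (1). Let $P_{m,\sigma}$ be the joint law of $X\sim\Gamma$ and $Y=m(X)+\sigma Z$. We identify an MoE with the joint law that it defines when $X\sim\Gamma$.

**Corollary 11.** *For every $m\in\mathbb B_s$, some $g$-component MoE $f_g$ with normal components satisfies $\mathrm{KL}(P_{m,\sigma}\|f_g)\le C_s\Delta_s(g)^2/\sigma^2$. Conversely, for $p$ as in Theorem 10, there is an $m\in\mathbb B_s$ such that, whenever $\sigma\le c_s\Delta_s(g)$, every $g$-component MoE is at total variation distance at least $c$ from $P_{m,\sigma}$, whatever its component densities.*

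*Proof.* Give every component variance $\sigma^2$. By convexity, the divergence is at most the expectation in (2) divided by $2\sigma^2$. This proves the first claim.

For the second, let $e_i(x)$ in (10) be the $u$-quantile of $h_i(\cdot\,;\gamma_i+x^T\delta_i)$, and integrate over $u\in(0,1)$. Under the MoE, $E\varrho((Y-m(X))/\epsilon)\ge c_2/2$. Under $P_{m,\sigma}$, this expectation is at most $\sigma/\epsilon$. □

### 3.3 The inverse theorem

From now on, $\Pi=\Gamma$ and $L=\log g$. The *projective norm* of a tensor is the infimum of $\sum|a_l|$ over its representations as $\sum a_l\,v_{l1}\otimes\dots\otimes v_{lr}$ with unit vectors $v_{lj}$. We first smooth a cell in all but a few directions, with an error that is small relative to the measure of the cell.

**Lemma 12.** *Let $A$ be a closed polyhedron with at most $g$ facets and $a=\Gamma(A)>0$. Put $D=p-\operatorname{tr}\operatorname{Cov}(X|X\in A)$. Let $\Lambda\ge\max\{4L,\log(1/a),D\}$, $0<t<1$, $\lambda=2\Lambda L/t$ and $\delta\in\mathbb R^p$. There are a subspace $\mathbb W\ni\delta$ of dimension at most $12\Lambda$ and a function $0\le\psi\le1_A$ such that $E(1_A-\psi)(X)\le Cta$. Moreover, $\psi$ is smooth along $\mathbb W^\perp$, and its $r$th derivative tensor along $\mathbb W^\perp$ has projective norm at most $C_r\lambda^r1_A$.*

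*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance of $\Gamma(\cdot|A)$. Let $\mathbb W$ be spanned by $\delta$ and the eigenvectors of $\Sigma$ with eigenvalues below $1/2$. By (3), $\dim\mathbb W\le1+11\log(1/a)\le12\Lambda$. Write $x=x_{\mathbb W}+x_\perp$.

If $v^Tx\le b$ is a constraint of $A$, then Theorem 1(i) and (iv) give
$$b-v^T\mu\ge(v^T\Sigma v)^{1/2}\ge|v_\perp|/\sqrt2.$$
Hence the set $A^+=A+\{z\in\mathbb W^\perp:|z|\le1/\Lambda\}$ lies in $\mu+(1+2/\Lambda)(A-\mu)$.

By Theorem 1(i), the function $r\mapsto\log\Gamma(\mu+r(A-\mu))$ is concave for $r>0$. A change of variables shows that its derivative at $1$ is $p-E[X^T(X-\mu)\mid X\in A]=D$. Therefore

$$\Gamma(A^+)\le ae^{2D/\Lambda}\le e^2a.\tag{11}$$

The constraints with $v_\perp=0$ define a set $A_0$ that depends only on $x_{\mathbb W}$. Write the remaining constraints as $\ell_j(x)=v_j^Tx-b_j\le0$, with $|v_{j\perp}|=1$. If there are none, take $\psi=1_A$.

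We now use Nazarov's prism argument [20]. Fix $x_{\mathbb W}\in A_0$ and $r\ge0$, and consider the polyhedron $\{x_\perp:\max_j\ell_j\le-r\}$. Its facets whose hyperplanes are farther than $\Lambda$ from the origin have total Gaussian surface area at most $ge^{-\Lambda^2/2}\le a$.

On each other facet, erect an outward prism of height $1/\Lambda$. Its Gaussian measure is at least $1/(3\Lambda)$ times the Gaussian area of the facet. These prisms are disjoint and lie in the section of $A^+$. Integrating over $x_{\mathbb W}$ and $0\le r\le w$, the coarea formula and (11) give
$$\Gamma\big(A\cap\{\max_j\ell_j>-w\}\big)\le w(a+3e^2\Lambda a).$$

Take $w=t/\Lambda$, so that this measure is at most $Cta$. As in [9], smooth the maximum by $F=\lambda^{-1}\log\sum_je^{\lambda\ell_j}$, which lies between $\max_j\ell_j$ and $\max_j\ell_j+w/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Set $\psi=1_{A_0}\,\chi(2F/w)$. Then $\psi$ vanishes outside $A$, and equals one on $A\cap\{\max_j\ell_j\le-w\}$.

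The $r$th derivative of $F$ along $\mathbb W^\perp$ is $\lambda^{r-1}$ times the $r$th cumulant tensor of a random unit vector. Its projective norm is thus at most $C_r\lambda^{r-1}$. Since $2/w\le\lambda$, the chain rule gives the bound for $\psi$. □

Let $\mathbb K_k$ be the convex hull of the ridge polynomials of degree at most $k$ and norm at most one.

**Lemma 13.** *In the setting of Lemma 12, let $e$ be a function of $x^T\delta$ with $|e|\le1$. Then $(\psi e)_{\le k}\in C_k\,a\lambda^k\,\mathbb K_k$.*

*Proof.* Let $H_j(x)=E(x+\mathrm iZ)^{\otimes j}$ be the $j$th Hermite tensor. The degree-$j$ component of $\psi e$ is $\langle T_j,H_j(x)\rangle/j!$, where $T_j=E[\psi(X)e(X)H_j(X)]$.

Expanding along $\mathbb W\oplus\mathbb W^\perp$ writes $H_j(x)$ as a sum of $2^j$ terms. Up to a permutation of its indices, each term is $H_{j-r}(x_{\mathbb W})\otimes H_r(x_\perp)$, with the Hermite tensors formed within the respective subspaces. The first factor has projective norm at most $C_j(|x_{\mathbb W}|+\sqrt\Lambda)^{j-r}$.

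The function $e$ depends only on $x_{\mathbb W}$. Gaussian integration by parts in $x_\perp$ therefore replaces $\psi H_r(x_\perp)$ by the $r$th derivative of $\psi$. Also, Hölder's inequality with exponent $\Lambda$ and Theorem 2(ii) give
$$E\big[1_A(X)|X_{\mathbb W}|^l\big]\le C_l\,a^{1-1/\Lambda}\Lambda^{l/2}\le C_l\,a\Lambda^{l/2}.$$
Since $\sqrt\Lambda\le\lambda$, the projective norm of $T_j$ is at most $C_ja\lambda^j$.

Finally, $\langle v^{\otimes j},H_j\rangle$ is a ridge polynomial. By polarization, $\langle v_1\otimes\dots\otimes v_j,H_j\rangle\in C_j\mathbb K_k$ for unit vectors and $j\le k$. Summing over $j$ proves the lemma. □

**Lemma 14.** *Let $\eta=\sum_{i\le g}\pi_ie_i$, where the $\pi_i$ are partition gates and the $e_i$ are ridge functions with $E\sum_i\pi_i(X)e_i(X)^2\le M^2$. For $k\ge1$ and $0<\epsilon\le1$, the function $\eta_{\le k}$ is within $\epsilon M$ of a sum of at most $C_k\epsilon^{-30k}L^{4k}$ ridge polynomials of degree at most $k$.*

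*Proof.* First let $\eta=\sum_i1_{A_i}e_i$ for a fixed partition, with $\|\eta\|=1$. Let $a_i,\mu_i,D_i$ be the quantities associated with $A_i$ in Lemma 12. By Theorem 1(ii), $D_i\ge0$. The law of total variance and (3) give
$$\sum_ia_iD_i=\sum_ia_i|\mu_i|^2\le2\sum_ia_i\log(1/a_i)\le2L.$$

Fix $0<t<1$. Discard the cells with $a_i<t/g$ or $D_i>2L/t$. On the remaining cells, replace $e_i$ by $\bar e_i=e_i1\{|e_i|\le t^{-1/2}\}$. The resulting function $\eta'$ is obtained by setting $\eta$ to zero on a set of measure at most $3t$. By Hölder's inequality and Theorem 2(i),
$$\|(\eta-\eta')_{\le k}\|\le3^{k/2}(3t)^{1/4}.$$

Apply Lemma 12 to each remaining cell, with $\delta$ the direction of $e_i$, with $\Lambda=4L/t$, and with $t^2$ in place of $t$. Put $\eta''=\sum_i\psi_i\bar e_i$. The cells are disjoint up to null sets, so $\|\eta'-\eta''\|^2\le Ct$. By Lemma 13, $\eta''_{\le k}$ belongs to
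$$C_k\,t^{-1/2}(L^2/t^3)^k\,\mathbb K_k.$$
Thus $\eta_{\le k}$ is within $C_kt^{1/4}$ of this convex set.

For general partition gates, rescale and average over the partition. The norms of the functions being averaged have mean at most $M$. By convexity, the last conclusion holds for $\eta/M$. Choose $t=c_k\epsilon^4$, and apply Maurey's lemma with accuracy $\epsilon/2$. The number of terms is at most $C_k\epsilon^{-24k-6}L^{4k}$. □

**Theorem 15.** *Let $E|\nabla m(X)|^2\le1$, $0<\epsilon\le1$ and $k=\lfloor\epsilon^{-2}\rfloor$. Suppose that $\|\eta-m\|\le\epsilon$, where $\eta$ is as in Lemma 14 and $M\ge1$. Then $m$ is within $3\epsilon$ of a sum of at most*
$$C_\epsilon\,M^{30k}(\log g)^{4k}$$
*ridge polynomials of degree at most $k$. The constant does not depend on $p$.*

*Proof.* By Theorem 2(i), $\|m-m_{\le k}\|\le\epsilon$. Also, $\|(m-\eta)_{\le k}\|\le\epsilon$. Apply Lemma 14 with accuracy $\epsilon/M$. □

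Let $g_\epsilon(m)$ be the least $g\ge3$ with $\mathcal E_g(m)<\epsilon$. Let $n_\epsilon(m)$ be the least $n\ge1$ such that $m$ is within $\epsilon$ of a sum of $n$ ridge functions. Define $r_\epsilon(m)$ in the same way, allowing arbitrary functions of $r$ linear forms. Clearly $r_\epsilon\le n_\epsilon$.

**Corollary 16.** *Let $E|\nabla m(X)|^2\le1$ and $0<\epsilon\le1$. Then*

$$c_\epsilon\,n_{3\epsilon}(m)^{\epsilon^2/4}\le\log g_\epsilon(m)\le C\log(2/\epsilon)\,r_{\epsilon/2}(m).\tag{12}$$

*If $m$ is 1-Lipschitz and $\sigma\le1$, the lower bound also holds for $\log g$ whenever a $g$-component MoE is within $c\epsilon^4$ of $P_{m,\sigma}$ in total variation.*

*Proof.* We may assume that $Em(X)=0$, so that $\|m\|\le1$. A model whose error in (2) is below $\epsilon$ satisfies the hypotheses of Theorem 15 with $M=2$. This proves the lower bound.

For the density statement, truncate $y$ to $[-M,M]$ with $M=C/\epsilon$. Let $e_i(x)$ be the mean of the truncated response under the $i$th component. Under $P_{m,\sigma}$ we have $EY^4\le C$, so truncation changes the regression function by at most $\epsilon/2$ in norm. Passing to the MoE changes it by at most $2M(c\epsilon^4)^{1/2}\le\epsilon/2$. Theorem 15 applies again.

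For the upper bound, let $r=r_{\epsilon/2}(m)$. The conditional expectation $\bar m$ of $m$ given suitable $r$ orthonormal coordinates satisfies $\|m-\bar m\|\le\epsilon/2$ and $E|\nabla\bar m|^2\le1$.

Divide each of these axes into $C/\epsilon^2$ intervals, namely two tails beyond $\pm8/\epsilon$ and intervals of length at most $\epsilon/8$. On each interval, the conditional variance is at most $\epsilon^2/64$. For the tails, this follows from Theorem 1(iv) and $E[Z-T\mid Z>T]\le1/T$. By Theorem 1(iv) and tensorization of the Poincaré inequality, replacing $\bar m$ by its cell averages has squared error at most $12\epsilon^2/64<\epsilon^2/4$. The grid is the partition into linear pieces of a sum of univariate convex piecewise linear functions, so Lemma 3(ii) applies. □

**Proposition 17.** *Let $k=\lfloor1/(36\epsilon^2)\rfloor\ge2$. For every $N$, there are a dimension $p$ and a target $m$ with $E|\nabla m(X)|^2=1$, $\log g_\epsilon(m)\le C_\epsilon N$ and $r_{3\epsilon}(m)\ge c_\epsilon N^{k-1}$. Hence the exponent in (12) is optimal up to a constant factor.*

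*Proof.* Use coordinates $y_{jl}$ for $j<k$ and $l\le N$, and coordinates $z_a$ for $a\in\{1,\dots,N\}^{k-1}$. Put
$$m=(kN^{k-1})^{-1/2}\sum_ay_{1a_1}\cdots y_{k-1,a_{k-1}}\,z_a.$$
Then $E|\nabla m|^2=1$ and $\|m\|=k^{-1/2}\ge6\epsilon$.

Replace each $y_{jl}$ by its conditional mean on one of $C_\epsilon$ intervals, chosen to retain variance at least $1-\epsilon^2$. The squared error is at most $k^{-1}[1-(1-\epsilon^2)^{k-1}]<\epsilon^2$. The new function is linear on each grid cell, so Lemma 3(ii) gives $\log g_\epsilon(m)\le C_\epsilon N$.

The Hermite tensor of $m$ is proportional to the symmetrization $T$ of $\sum_a\mathbf e_{1a_1}\otimes\dots\otimes\mathbf e_{k-1,a_{k-1}}\otimes\mathbf e_a$, where the $\mathbf e$'s are the coordinate vectors. We have $|T|^2=N^{k-1}/k!$. For a rank-$r$ projection $P$, conditioning on $PX$ replaces $T$ by $P^{\otimes k}T$, and
$$|P^{\otimes k}T|^2\le\sum_a|P\mathbf e_a|^2\le r.$$
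An error of at most $3\epsilon\le\|m\|/2$ therefore requires $r\ge3N^{k-1}/(4\,k!)$. □

## 4 Conclusions

We have found the exact dimension-free order of MoE approximation on Barron classes under Gaussian covariates. Adding units one at a time by the product rule of [21] gives a rate of about $(\log g)^{-1/2}$. The exponent can be raised to $\min\{1/2+s/4,1\}$, and no further. For individual Sobolev targets, (12) shows that the logarithm of the required number of experts is polynomially related to the required number of ridge functions, up to constant changes in accuracy.

Our lower bounds concern criterion (2), conditional densities, and mean functions whose experts have controlled size. Some such condition is necessary. Take $\alpha_i=\log t$, $\gamma_i=a_i/t$ and $\delta_i=0$ for $i<g$, and set the parameters of the last component to zero. As $t\to0$, the mean function tends to $\sum_{i<g}a_i\exp(x^T\beta_i)$. In this way, $O(p)$ experts approximate $|x|^2$ arbitrarily well by cancellation, although this function depends on all $p$ directions. Corollaries 11 and 16 show that such cancellation does not remove the obstruction for model (1) itself.

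The inverse theorem is proved only for Gaussian covariates, and our bounds on the cube differ by a power of $\log\log g$. Covariates with low-dimensional structure can be more favorable, as in [26]. We have not considered estimation from data.
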